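\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\EE}{{\mathbb{E}}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\wid}{wid}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veczero}{\bm{0}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Edge Directions, Scaling and Proximity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

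\begin{abstract}
L$^\natural$-convex, discrete midpoint convex and directed discrete
midpoint convex functions are closed under scaling and have small
proximity bounds.
We show that, for integrally convex functions, the first property implies
a polynomial version of the second.
The reason is a general theorem.
If a polyhedral convex function on $\RR^n$ has a bounded effective domain
and all its edges are parallel to integer vectors of $\ell_\infty$-norm at
most $\Delta$, then each of its minimizers over $\ZZ^n$ is within
$\ell_\infty$-distance $\rho_n\Delta$ of a minimizer over $\RR^n$, where
$\rho_n=O(n^{9/2}\log^2 n)$.
In contrast to the theorem of Cook, Gerards, Schrijver and Tardos, no
assumption is made on subdeterminants or circuits.
It follows that, for every integrally convex function, a minimizer over a
coset of $\alpha\ZZ^n$ is within $\rho_n\alpha$ of a global minimizer.
The previous bound was factorial in $n$.
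If the scaled function is also integrally convex, it suffices that the
point is optimal in its 1-neighborhood in the coset.
We also show that if a polytope has edge directions of norm at most
$\Delta$, then its integer hull has edge directions of norm at most
$3\rho_n\Delta$.
\end{abstract}

\section{Introduction}\label{intro}

For a function $f:\ZZ^n\to\RR\cup\{+\infty\}$ and a positive integer
$\alpha$, a point $z$ of the effective domain $\dom f$ is called an
{\em $\alpha$-minimizer} if
\begin{equation}\label{alphamin}
 f(z)\leq f(z+\alpha d)\qquad(\forall d\in\ZZ^n).
\end{equation}
It is called an {\em $\alpha$-local minimizer} if this inequality holds for
all $d\in\{-1,0,+1\}^n$.
A {\em proximity theorem} bounds the distance from such a point to a
minimizer of $f$.
Such theorems are the basis of scaling algorithms in discrete convex
analysis~\cite{DCA}.

The usual setting for this question is integral convexity, due to Favati
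and Tardella~\cite{FT}.
For $x\in\RR^n$ let $N(x)=\{z\in\ZZ^n\mid\|z-x\|_\infty<1\}$, and let
$\tilde f(x)$ be the least value of $\sum_z\lambda_zf(z)$ over all
representations of $x$ as a convex combination $\sum_z\lambda_zz$ of points
of $N(x)$.
The function $f$ is {\em integrally convex} if $\tilde f$ is convex.

Three subclasses of integrally convex functions behave in the same way.
They are the L$^\natural$-convex functions~\cite{IS,DCA}, the
globally/locally discrete midpoint convex functions of Moriguchi, Murota,
Tamura and Tardella~\cite{MMTT-DMC}, and the directed discrete midpoint
convex (DDM-convex) functions of Tamura and Tsurumi~\cite{TT}.
In each class,
\begin{itemize}
\item the scaled function $x\mapsto f(z+\alpha x)$ stays in the class, and
\item every $\alpha$-local minimizer is within $\ell_\infty$-distance
$n(\alpha-1)$ of a minimizer.
\end{itemize}
Both facts are derived from inequalities particular to the class, such as
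the parallelogram inequalities of \cite{MMTT-DMC,TT}.
For general integrally convex functions, Moriguchi et al.~\cite{MMTT2019}
showed that closure under scaling fails for $n\geq3$.
They also proved a proximity bound for $\alpha$-local minimizers which
grows factorially and is at most $(n+1)!\,(\alpha-1)/2^{n-1}$
(see also \cite{MT}).
To our knowledge, no better bound has been published even for
$\alpha$-minimizers.

This paper asks whether it is a coincidence that scaling and small
proximity bounds appear together in \cite{MMTT-DMC,TT}.
We show that it is not.
There are positive integers
\[
 \rho_n=O\bigl(n^{9/2}\log^2(n+1)\bigr)
\]
for which the following statements hold.
\begin{itemize}
\item
For every integrally convex function, each $\alpha$-minimizer is within
$\rho_n\alpha$ of a minimizer (see Theorem~\ref{thm:ic}).
\item
In every class of integrally convex functions that is closed under
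translation and scaling, the same holds for $\alpha$-local minimizers
(see Corollary~\ref{cor:scaling}).
\item
Every scaling of an integrally convex function has a local optimality
criterion of radius $2\rho_n$, whatever $\alpha$ is
(see Theorem~\ref{thm:criterion}).
\end{itemize}
We do not improve the factorial bound for $\alpha$-local minimizers of an
arbitrary integrally convex function.
For the three classes above, the known bound $n(\alpha-1)$ remains better
than ours.

The proximity argument rests on one consequence of integral convexity:
the edges of $\tilde f$ are parallel to vectors in $\{-1,0,+1\}^n$.
Our main result is therefore a theorem on integer programming in general.
For an integer program in $n$ variables with an integer constraint matrix
$A$, Cook, Gerards, Schrijver and Tardos~\cite{CGST} bounded the distance
between integer and fractional optimal solutions by $n\Delta_A$, where
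$\Delta_A$ is the largest absolute value of a subdeterminant of $A$.
This bound has been extended to separable convex objectives~\cite{HS} and
sharpened in many settings; see \cite{PWW} and, for recent work,
\cite{AAJO,KX}.
These results are stated in terms of the matrix.
The proof in \cite{CGST} needs a bound on the circuits of $A$, that is, on
the directions that can become edges when the right-hand side varies.
We need a bound only on the edges that actually occur.
\begin{itemize}
\item
If a polyhedral convex function with a bounded effective domain has all
edges parallel to integer vectors of norm at most $\Delta$, then the
proximity bound is $\rho_n\Delta$.
Continuous variables may be present, and $n$ counts only the integer
variables (see Theorem~\ref{thm:main}).
\item
When all variables are integer, the edge directions of the integer hull of
such a function have norm at most $3\rho_n\Delta$
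(see Theorem~\ref{thm:hull}).
\end{itemize}
The difference can be large: a polytope with $\Delta=1$ may have circuits
of size $n^{\Omega(n)}$ (Example~\ref{ex:cube}).
Edge directions are a familiar parameter in convex
maximization~\cite{OR}, but we know of no earlier polynomial proximity
bound that depends on them alone.

The proof tilts the function by a varying linear term and follows its
minimizer along the edges.
Several of its ingredients are borrowed.
Measuring an edge path by an integer linear form is the idea of
Kleinschmidt and Onn~\cite{KO}.
Randomly shifted paths of objectives were used by Dadush and
Bonifas~\cite{DB} and by Dadush and H\"ahnle~\cite{DH}.
We also use a counting argument of Goemans (see \cite{Rad}), triangular
rounding as in \cite{Bab,KL}, and the transference theorem of
Banaszczyk~\cite{Ban}.
The main new point is a chain of subspaces along which the errors add up
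instead of multiplying.

Section~\ref{sec:edges} defines edge directions and states the two general
theorems.
Section~\ref{sec:length} introduces a length for paths in the dual space,
and Section~\ref{sec:chain} constructs a short path.
The general theorems are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:ic} applies them to integrally convex functions.

\section{Edge directions}\label{sec:edges}

We fix terminology and state the general results.

For a function $F$ and a vector $q$, we write $F-q$ for the function
$x\mapsto F(x)-\ip{q}{x}$.
The conjugate of $F$ is $F^\bullet(q)=\sup_x\{\ip{q}{x}-F(x)\}$.
Standard facts on conjugates are used as in \cite{Roc}.
All constants in $O(\cdot)$ are absolute.

Let $F$ be a polyhedral convex function with a nonempty bounded effective
domain.
Each set $\argmin(F-q)$ is a polytope, and we call it an {\em edge} of $F$
if it is one-dimensional.
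For a positive integer $\Delta$, we say that $F$ has
{\em edge size at most $\Delta$} if every edge is parallel to a nonzero
integer vector $d$ with $\|d\|_\infty\leq\Delta$.
Neither the endpoints of the edges nor the values of $F$ are assumed to be
rational.
The edge directions do not change when $F$ is replaced by $F-q$ or by
$x\mapsto F(a+\alpha x)$ with $\alpha>0$.
If $F$ is linear on a polytope $P$ and $+\infty$ elsewhere, its edges are
those of $P$.

\begin{proposition}\label{prop:icedge}
Let $f:\ZZ^n\to\RR\cup\{+\infty\}$ be integrally convex with a nonempty
bounded effective domain.
Then $\tilde f$ is a polyhedral convex function of edge size at most $1$.
For every minimizer $y$ of $\tilde f$, the set $N(y)$ contains a minimizer
of $f$.
\end{proposition}
\begin{proof}
The function $\tilde f$ is convex, agrees with $f$ on $\ZZ^n$, and is not
smaller than the convex envelope of $f$.
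Hence it equals this envelope, which is polyhedral.
Let $x\in\argmin(\tilde f-q)$, and take a convex combination of points of
$N(x)$ that attains $\tilde f(x)$.
Every point with a positive coefficient also minimizes $\tilde f-q$.
For $q=\veczero$ this is the last assertion.
If $x$ is a non-integer point of an edge, then at least two points of
$N(x)$ lie on that edge, and their difference is in $\{-1,0,+1\}^n$.
\end{proof}

The next two theorems are proved in Section~\ref{sec:proofs}.
The positive integer $\rho_n=O(n^{9/2}\log^2(n+1))$ is the one given by
Proposition~\ref{prop:path}.

\begin{theorem}\label{thm:main}
Let $n\geq1$, $n'\geq0$ and $L=\ZZ^n\times\RR^{n'}$.
Let $F:\RR^{n+n'}\to\RR\cup\{+\infty\}$ be a polyhedral convex function of
edge size at most $\Delta$ whose effective domain is bounded and meets $L$.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm (\arabic{enumi})}
\item For every minimizer $z$ of $F$ over $L$, there exists
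$y\in\argmin F$ with $\|y-z\|_\infty\leq\rho_n\Delta$.
\item For every vertex $y$ of $\argmin F$, there exists a minimizer $z$ of
$F$ over $L$ with $\|y-z\|_\infty\leq\rho_n\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hull}
Let $F$ be as in Theorem~\ref{thm:main} with $n'=0$.
Then the convex envelope of the restriction of $F$ to $\ZZ^n$ has edge size
at most $3\rho_n\Delta$.
In particular, if a polytope containing an integer point has edge size at
most $\Delta$, then its integer hull has edge size at most $3\rho_n\Delta$.
\end{theorem}

\begin{example}\label{ex:cube}
Let $P$ be the set of points of $[0,3]^n$ at $\ell_1$-distance at least $1$
from every vertex of this cube.
It is a polytope whose edges are parallel to unit vectors or to sums or
differences of two unit vectors, so that $\Delta=1$.
On the other hand, every vector in $\{-1,+1\}^n$ is a facet normal of $P$.
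Alon and Vu~\cite{AV} constructed $\pm1$ matrices whose inverses have
entries of size $n^{\Omega(n)}$.
Hence some $n-1$ linearly independent facet normals of $P$ are orthogonal
to a primitive integer vector of that size.
Any bound in terms of circuits or subdeterminants therefore starts from a
parameter of size $n^{\Omega(n)}$.
\finbox
\end{example}

\begin{remark}
By Cramer's rule, a polytope $\{x\mid Ax\leq b\}$ with an integer matrix $A$
has edge size at most $\Delta_A$.
For a mixed-integer program over such a polytope with $n$ integer
variables, Paat, Weismantel and Weltge~\cite{PWW} proved the bound
$n\Delta_A^2$, which does not depend on the number of continuous variables.
Theorem~\ref{thm:main} gives a bound of this kind that is linear in
$\Delta_A$.
\finbox
\end{remark}

\section{Length of paths in the dual space}\label{sec:length}

It is convenient to work with smoothed conjugates.
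We call a function $\Phi:\RR^n\to\RR$ {\em admissible} if it is twice
continuously differentiable and strongly convex, and
\begin{equation}\label{hess}
 \nabla^2\Phi(q)=\sum_{d\in E}\kappa_d(q)\,dd^\top\qquad(q\in\RR^n)
\end{equation}
for a finite family $E$ of integer vectors and nonnegative continuous
functions $\kappa_d$.
The family may contain repeated or zero vectors.
In this section and the next, we fix $\Phi$ and the representation
(\ref{hess}), and we make no assumption on the sizes of the vectors in $E$.

The {\em length} of the segment from $q$ to $q'$ is defined by
\[
 \ell(q,q')=\int_0^1\sum_{d\in E}\kappa_d(q+\tau(q'-q))\,
 |\ip{d}{q'-q}|\dd\tau .
\]
Let $D(q,q')$ be the infimum of the total lengths of polygonal paths from
$q$ to $q'$.
Then $D$ is symmetric and satisfies the triangle inequality.
The point $\nabla\Phi(q)$ is the minimizer of $\Phi^\bullet-q$, and $\ell$
counts the multiples of the vectors $d\in E$ by which this point moves.

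Segments in integer directions are easy to estimate.

\begin{lemma}\label{lem:integer}
If $q'-q=\lambda u$ with $\lambda\geq0$ and $u\in\ZZ^n$, then
\[
 \ell(q,q')\leq\ip{u}{\nabla\Phi(q')-\nabla\Phi(q)}.
\]
\end{lemma}
\begin{proof}
Each $\ip{d}{u}$ is an integer, and hence
$|\ip{d}{u}|\leq\ip{d}{u}^2$.
Thus $\ell(q,q')$ is at most
$\int_0^\lambda u^\top\nabla^2\Phi(q+su)\,u\dd s$,
which equals the right-hand side.
\end{proof}

For other directions we need to know that a linear form takes values of
only a few orders of magnitude on short integer vectors.
The argument is that of Goemans (see \cite{Rad}).

\begin{lemma}\label{lem:count}
For $w\in\RR^m$ and $j\in\ZZ$, let
\[
 \nu_j=\min\{\|v\|_\infty\mid v\in\ZZ^m,\ 2^j\leq|\ip{v}{w}|<2^{j+1}\},
\]
where $\nu_j=+\infty$ if there is no such $v$.
Then $\sum_{j\in\ZZ}\nu_j^{-2}=O(m\log(m+1))$.
\end{lemma}
\begin{proof}
Let $r\geq1$, and suppose that $M\geq1$ indices $j$ satisfy $\nu_j\leq r$.
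Taking every second one of them and changing signs, we obtain integer
vectors $v_1,\dots,v_h$ with $h\geq M/2$ and $\|v_i\|_\infty\leq r$, such
that $\ip{v_1}{w}>0$ and $\ip{v_{i+1}}{w}>2\ip{v_i}{w}$ for $i<h$.
Their $2^h$ subset sums have distinct inner products with $w$, and so they
are distinct.
Hence $2^h\leq(2hr+1)^m\leq(3hr)^m$.
For $t=h/m$ this gives
\[
 t\leq\log_2(3mr)+\log_2t\leq\log_2(3mr)+\frac t2+1,
\]
and therefore $M\leq2h\leq4m\log_2(6mr)$.
Every $\nu_j$ is at least $1$.
Grouping the indices according to $2^i\leq\nu_j<2^{i+1}$, we obtain
\[
 \sum_j\nu_j^{-2}\leq\sum_{i\geq0}4^{-i}\cdot4m\,(\log_2(12m)+i)
 =O(m\log(m+1)). \qedhere
\]
\end{proof}

For the rest of this section, let $b_1,\dots,b_m\in\ZZ^n$ be linearly
independent, let $U$ be their linear span, and put
\begin{equation}\label{box}
 B(\gamma)=\Bigl\{\sum_{i=1}^m\xi_ib_i\Bigm| |\xi_i|\leq\gamma\
 (i=1,\dots,m)\Bigr\}\qquad(\gamma>0).
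\end{equation}
The next lemma says that two points are close if $\Phi$ varies little on a
tube around the segment joining them.
It holds however long this segment is.

\begin{lemma}\label{lem:tube}
Let $q_0,q_1\in U$ and $\beta,\gamma>0$.
If $0\leq\Phi\leq\beta$ on $[q_0,q_1]+B(2\gamma)$, then
\[
 D(q_0,q_1)=O\bigl(\sqrt m\,\log(m+1)\bigr)\,\frac\beta\gamma .
\]
\end{lemma}
\begin{proof}
Write $\partial_i\Phi(q)=\ip{b_i}{\nabla\Phi(q)}$.
For $q\in[q_0,q_1]+B(\gamma)$, we apply the gradient inequality to $q$ and
$q+\gamma\sum_i\mathrm{sgn}(\partial_i\Phi(q))\,b_i$.
This gives
\begin{equation}\label{grad}
 \sum_{i=1}^m|\partial_i\Phi(q)|\leq\frac\beta\gamma .
\end{equation}
We shall go from $q_0$ to $q_0+g$, then straight to $q_1+g$, and finally to
$q_1$, for a suitable $g\in B(\gamma)$.
It suffices to prove the following two claims.

\smallskip\noindent\textbf{Claim 1:}
For $q\in\{q_0,q_1\}$ and every $g\in B(\gamma)$, we have
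$D(q,q+g)\leq2(1+\ln m)\beta/\gamma$.

\smallskip\noindent(Proof)
Let $g=\sum_i\xi_ib_i$.
For a uniformly random permutation $\sigma$ of $\{1,\dots,m\}$, put
$q^{(j)}=q+\sum_{i\leq j}\xi_{\sigma(i)}b_{\sigma(i)}$.
By Lemma~\ref{lem:integer},
\[
 \ell(q^{(j-1)},q^{(j)})\leq
 |\partial_{\sigma(j)}\Phi(q^{(j)})|+|\partial_{\sigma(j)}\Phi(q^{(j-1)})| .
\]
The point $q^{(j)}$ depends only on the set $\{\sigma(1),\dots,\sigma(j)\}$,
and given this set, $\sigma(j)$ is uniformly distributed in it.
By (\ref{grad}), the first term has expectation at most $\beta/(\gamma j)$.
Given $\{\sigma(1),\dots,\sigma(j-1)\}$, the index $\sigma(j)$ is uniformly
distributed in the complement.
So the second term has expectation at most $\beta/(\gamma(m-j+1))$.
Summing over $j$ proves the claim.
(End of the proof of Claim 1).

\smallskip\noindent\textbf{Claim 2:}
There exists $g\in B(\gamma)$ with
$\ell(q_0+g,q_1+g)=O(\sqrt m\,\log(m+1))\,\beta/\gamma$.

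\smallskip\noindent(Proof)
Put $k=\ln(m+1)$.
Let $g=\sum_i\xi_ib_i$, where the $\xi_i$ are independent and have the
density proportional to $e^{-k|\xi|/\gamma}$ on $[-\gamma,\gamma]$.
At $\xi=\pm\gamma$ this density equals $k/(2\gamma m)$.
Write $w=q_1-q_0=\sum_i\hat w_ib_i$.
For $d\in E$ and $\tau\in[0,1]$, put
\[
 \hat d=(\ip{b_i}{d})_{i=1}^m\in\ZZ^m,\qquad
 s_d=|\ip{d}{w}|=|\ip{\hat d}{\hat w}|,
\]
\[
 \bar\kappa_d(\tau)=\EE\,\kappa_d(q_0+\tau w+g).
\]
Then
\begin{equation}\label{explen}
 \EE\,\ell(q_0+g,q_1+g)=\int_0^1\sum_{d\in E}\bar\kappa_d(\tau)\,s_d\dd\tau .
\end{equation}

We use two bounds on the weights $\bar\kappa_d$.
Integration by parts in $\xi_i$, with (\ref{grad}) applied to the two
boundary terms, gives
\[
 \EE\,\partial_i^2\Phi(q_0+\tau w+g)\leq
 \frac{k\beta}{m\gamma^2}
 +\frac k\gamma\,\EE\,|\partial_i\Phi(q_0+\tau w+g)| .
\]
Summing over $i$ and using (\ref{hess}) and (\ref{grad}), we obtain
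\begin{equation}\label{trace}
 \sum_{d\in E}\bar\kappa_d(\tau)\,\|\hat d\|_2^2\leq
 T,\qquad\mbox{where } T=\frac{2k\beta}{\gamma^2}.
\end{equation}
Next, the function $\psi(\tau)=\EE\,\Phi(q_0+\tau w+g)$ takes values in
$[0,\beta]$, and $\psi''=\sum_d\bar\kappa_ds_d^2$.
With $t(\tau)=\min\{\tau,1-\tau\}$, we thus have
\begin{equation}\label{gap}
 \int_0^1t(\tau)\sum_{d\in E}\bar\kappa_d(\tau)\,s_d^2\dd\tau
 =\psi(0)+\psi(1)-2\psi(1/2)\leq2\beta .
\end{equation}

Let $\theta=\gamma/(k\sqrt m)$.
By (\ref{gap}), the pairs $(\tau,d)$ with $t(\tau)s_d\geq\theta$ contribute
at most $2\beta/\theta$ to (\ref{explen}).
For the other pairs, let $\nu_j$ be the numbers of Lemma~\ref{lem:count}
for $\hat w$.
If $2^j\leq s_d<2^{j+1}$, then $\|\hat d\|_2\geq\nu_j$.
Hence (\ref{trace}) yields
\[
 \sum_{d:\,t(\tau)s_d<\theta}\bar\kappa_d(\tau)\,s_d
 \leq T\sum_{j:\,2^jt(\tau)<\theta}2^{j+1}\nu_j^{-2}.
\]
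The set of $\tau$ with $2^jt(\tau)<\theta$ has measure at most
$2^{1-j}\theta$.
By Lemma~\ref{lem:count}, the value (\ref{explen}) is therefore at most
\[
 \frac{2\beta}\theta+4T\theta\sum_j\nu_j^{-2}
 =O(k\sqrt m)\,\frac\beta\gamma .
\]
Some $g$ has length at most this expectation.
(End of the proof of Claim 2).
\end{proof}

The points that we have to connect need not be surrounded by a tube.
A bound on the initial slope can replace this condition.

\begin{lemma}\label{lem:connect}
Let $a,c\in U$ and $\beta,\gamma>0$.
Suppose that $\Phi$ is nonnegative, that $\Phi(a)\leq3\beta$, and that
\[
 \Phi(q)\leq3\beta,\qquad\ip{\nabla\Phi(a)}{q-a}\geq-4\beta
 \qquad(\forall q\in c+B(\gamma)).
\]
Then $D(a,c)=O(\sqrt m\,\log(m+1))\,\beta/\gamma$.
\end{lemma}
\begin{proof}
By rounding the coordinates of $c-a$ in the basis $b_1,\dots,b_m$, we find
$r\in c+B(\gamma/4)$ such that $u=2(r-a)/\gamma$ is an integer vector.
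Let $a'=(a+r)/2$.
By convexity,
\[
 \ip{r-a}{\nabla\Phi(a')}=2\ip{r-a'}{\nabla\Phi(a')}
 \leq2(\Phi(r)-\Phi(a'))\leq6\beta .
\]
Hence Lemma~\ref{lem:integer} gives
$\ell(a,a')\leq(2/\gamma)(6\beta+4\beta)$.

The set $a'+B(\gamma/4)=\frac12a+\frac12(r+B(\gamma/2))$ lies in the convex
hull of $a$ and $c+B(\gamma)$.
So does $[a',c]+B(\gamma/4)$, and $\Phi\leq3\beta$ on this hull.
Lemma~\ref{lem:tube}, applied with $3\beta$ and $\gamma/8$, gives the
required bound on $D(a',c)$.
\end{proof}

\section{A chain of subspaces}\label{sec:chain}

In this section we prove the following proposition, which is the core of
the paper.

\begin{proposition}\label{prop:path}
There are positive integers $\rho_n=O(n^{9/2}\log^2(n+1))$ with the
following property.
Let $\Phi:\RR^n\to\RR$ be admissible, and let $p$ be its minimizer.
If $\Phi^\bullet(z)\geq\Phi^\bullet(\veczero)$ for all $z\in\ZZ^n$, then
$D(\veczero,p)\leq\rho_n$.
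\end{proposition}

We use one result from the geometry of numbers.
For a convex body $K=-K$ and a lattice $\Lambda$, the successive minimum
$\lambda_i(K,\Lambda)$ is the least $\lambda$ such that $\lambda K$ contains
$i$ linearly independent vectors of $\Lambda$.
We denote the polar body by $K^\circ$ and the dual lattice by $\Lambda^*$.

\begin{theorem}[\cite{Ban}]\label{thm:transference}
For every convex body $K=-K$ and every full-rank lattice $\Lambda$ in an
$m$-dimensional Euclidean space,
\[
 \lambda_m(K,\Lambda)\,\lambda_1(K^\circ,\Lambda^*)=O(m\log(m+1)).
\]
\end{theorem}

To prove Proposition~\ref{prop:path}, we add a constant to $\Phi$ so that
$\Phi(p)=0$.
Then $\Phi\geq0$ and $\Phi^\bullet(\veczero)=0$, and the assumption reads
\begin{equation}\label{latticefree}
 \Phi^\bullet(z)\geq0\qquad(\forall z\in\ZZ^n).
\end{equation}
For a compact convex set $Q$, let
$\wid(z,Q)=\max_{q\in Q}\ip{z}{q}-\min_{q\in Q}\ip{z}{q}$.

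We construct subspaces $\RR^n=V_0\supsetneq V_1\supsetneq\cdots$, each
spanned by integer vectors.
Given $V_l$, let $p_l$ be the minimizer of $\Phi$ on $V_l^\perp$, and put
\[
 \beta_l=\Phi(p_l),\qquad y_l=\nabla\Phi(p_l)\in V_l .
\]
If $\beta_l=0$, we stop.
Otherwise we define
\[
 \Psi_l(q)=\Phi(q)-\tfrac12\ip{y_l}{q},\qquad
 R_l=\{q\in\RR^n\mid\Psi_l(q)\leq2\beta_l\}.
\]
Note that $\Psi_l=\Phi$ on $V_l^\perp$.
The set $R_l$ is compact and convex, and $p_l$ is an interior point of it.
Since $\ip{y_l}{p_l}=0$, the gradient inequality at $p_l$ reads
$\Phi(q)-\ip{y_l}{q}\geq\beta_l$.
Therefore
\begin{equation}\label{psi}
 \Psi_l(q)\geq\tfrac12\Phi(q)+\tfrac12\beta_l\geq\tfrac12\beta_l
 \qquad(\forall q\in\RR^n).
\end{equation}
Together with $\ip{y_l}{q}=2(\Phi(q)-\Psi_l(q))$, this implies
\begin{equation}\label{onR}
 \Phi(q)\leq3\beta_l,\qquad\ip{y_l}{q}\geq-4\beta_l
 \qquad(\forall q\in R_l).
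\end{equation}

The next subspace is chosen greedily.
Start with $W_0=\{\veczero\}$.
For $i=1,2,\dots$, if there is an integer vector
$z_i\in V_l\setminus W_{i-1}$ with
\begin{equation}\label{flat}
 \wid(z_i,R_l\cap W_{i-1}^\perp)\leq\frac{\beta_l}{4n},
\end{equation}
put $W_i=W_{i-1}+\RR z_i$.
Let $V_{l+1}$ be the last subspace obtained, and put
$Q_l=R_l\cap V_{l+1}^\perp$.
By construction,
\begin{equation}\label{maximal}
 \wid(z,Q_l)>\frac{\beta_l}{4n}
 \qquad(\forall z\in\ZZ^n\cap V_l\setminus V_{l+1}).
\end{equation}

The following lemma is the only place where (\ref{latticefree}) is used.

\begin{lemma}\label{lem:proper}
If $\beta_l>0$, then $V_{l+1}\neq V_l$.
\end{lemma}
\begin{proof}
Suppose to the contrary that the chosen vectors $z_1,\dots,z_k$ form a basis
of $V_l$.
The point $p_l$ lies in $R_l\cap W_{i-1}^\perp$, and $\ip{z_i}{p_l}=0$.
So (\ref{flat}) shows that $\ip{z_i}{q}\leq\beta_l/(4n)$ on
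$R_l\cap W_{i-1}^\perp$.
Since $W_{i-1}^\perp$ meets the interior of $R_l$, Lagrange duality gives a
vector $v_i\in z_i+W_{i-1}$ with
\[
 \ip{v_i}{q}\leq\frac{\beta_l}{4n}\qquad(\forall q\in R_l).
\]
In the basis $z_1,\dots,z_k$, the vectors $v_1,\dots,v_k$ form a triangular
matrix with unit diagonal.
Hence we can choose $\theta_k,\dots,\theta_1\in[0,1)$, in this order, such
that
\[
 z=\tfrac12y_l+v,\qquad\mbox{where } v=\sum_{i=1}^k\theta_iv_i,
\]
is an integer combination of $z_1,\dots,z_k$.
We have $\ip{v}{p_l}=0$, and $\ip{v}{q}\leq\beta_l/4$ on $R_l$.

For $q\in R_l$, (\ref{psi}) now gives
$\ip{v}{q}-\Psi_l(q)\leq-\beta_l/4$.
For $q\notin R_l$, let $t=\beta_l/(\Psi_l(q)-\beta_l)\in(0,1)$.
By convexity of $\Psi_l$, the point $p_l+t(q-p_l)$ lies in $R_l$, and thus
\[
 \ip{v}{q}\leq\frac{\beta_l}{4t}=\frac{\Psi_l(q)-\beta_l}4
 \leq\Psi_l(q)-\frac{\beta_l}4 .
\]
Therefore
\[
 \Phi^\bullet(z)=\sup_q\{\ip{v}{q}-\Psi_l(q)\}\leq-\frac{\beta_l}4<0,
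\]
which contradicts (\ref{latticefree}).
\end{proof}

If $V_l=\{\veczero\}$, then $\beta_l=0$.
By Lemma~\ref{lem:proper}, the construction thus stops at some index
$s\leq n$, and we have
\[
 p_0=\veczero,\qquad p_s=p,\qquad
 \beta_0\geq\beta_1\geq\cdots\geq\beta_s=0 .
\]
We next extend (\ref{maximal}) to the directions that were discarded
earlier.
The loss is a factor $3$, however many steps have passed.

\begin{lemma}\label{lem:wide}
For every $l<s$ and every $z\in\ZZ^n\setminus V_{l+1}$, we have
$\wid(z,Q_l)\geq\beta_l/(12n)$.
\end{lemma}
\begin{proof}
Let $j\leq l$ be the index with $z\in V_j\setminus V_{j+1}$.
If $j=l$, the assertion follows from (\ref{maximal}).
Suppose that $j<l$, and put $t=\beta_l/(3\beta_j)\leq1/3$ and
$Q'=(1-t)p_l+tQ_j$.
Since $Q_j\subseteq V_{j+1}^\perp\subseteq V_l^\perp$, we have
$Q'\subseteq V_l^\perp\subseteq V_{l+1}^\perp$.
By (\ref{onR}) for the index $j$, every $q\in Q'$ satisfies
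\[
 \Psi_l(q)=\Phi(q)\leq(1-t)\beta_l+3t\beta_j\leq2\beta_l .
\]
Hence $Q'\subseteq Q_l$.
By (\ref{maximal}) for the index $j$, we obtain
$\wid(z,Q_l)\geq t\wid(z,Q_j)\geq\beta_l/(12n)$.
\end{proof}

We now complete the proof of Proposition~\ref{prop:path}.
Fix $l<s$, and let $U=V_{l+1}^\perp$ and $m=\dim U\geq1$.
The set $K=Q_l-Q_l$ is a symmetric convex body in $U$.
The dual of the lattice $\Lambda=U\cap\ZZ^n$ is the orthogonal projection of
$\ZZ^n$ onto $U$.
The projection of $z\in\ZZ^n$ has $K^\circ$-norm $\wid(z,Q_l)$, and it is
nonzero exactly when $z\notin V_{l+1}$.
Lemma~\ref{lem:wide} and Theorem~\ref{thm:transference} give linearly
independent vectors $b_1,\dots,b_m\in\Lambda\cap\lambda K$ with
\[
 \lambda=O(n^2\log(n+1))/\beta_l .
\]
Thus $Q_l$ contains a translate of the segment $[\veczero,b_i/\lambda]$ for
each $i$.
Averaging these $m$ segments, we find a point $c\in U$ such that, in the
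notation (\ref{box}),
\[
 c+B(\gamma)\subseteq Q_l,\qquad\gamma=\frac1{2m\lambda},\qquad
 \frac{\beta_l}\gamma=O(n^3\log(n+1)).
\]

Lemma~\ref{lem:connect} with $\beta=\beta_l$ applies both to $a=p_l$ and to
$a=p_{l+1}$.
Indeed, both points lie in $U$ and have values at most $\beta_l$.
For $q\in Q_l$, (\ref{onR}) gives $\Phi(q)\leq3\beta_l$ and
$\ip{y_l}{q-p_l}\geq-4\beta_l$.
Moreover $\ip{y_{l+1}}{q-p_{l+1}}=0$, because $y_{l+1}\in U^\perp$.
Therefore
\[
 D(p_l,p_{l+1})\leq D(p_l,c)+D(c,p_{l+1})=O(n^{7/2}\log^2(n+1)).
\]
Summing over $l=0,\dots,s-1$ proves Proposition~\ref{prop:path}.

\section{Proximity theorems}\label{sec:proofs}

We derive Theorems~\ref{thm:main} and~\ref{thm:hull} from
Proposition~\ref{prop:path}.

We call a function $G$ on $\RR^{n+n'}$ {\em $\Delta$-regular} if it is the
conjugate of an admissible function whose family $E$ satisfies
$\|d\|_\infty\leq\Delta$ for all $d\in E$.
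Such a function is finite, differentiable and strictly convex, and it has
bounded level sets.
Translating $G$ or adding an affine function preserves $\Delta$-regularity.

\begin{lemma}\label{lem:smooth}
Let $G$ be $\Delta$-regular with minimizer $y$.
Then every minimizer $z$ of $G$ over $L=\ZZ^n\times\RR^{n'}$ satisfies
$\|y-z\|_\infty\leq\rho_n\Delta$.
\end{lemma}
\begin{proof}
We may assume that $z=\veczero$.
Let $\Phi=G^\bullet$ and $p=\nabla G(\veczero)$.
Then $\nabla\Phi(\veczero)=y$ and $\nabla\Phi(p)=\veczero$.
Since $\veczero$ is optimal with respect to the continuous variables, $p$
lies in the subspace $\RR^n\times\{\veczero\}$.

The restriction of $\Phi$ to this subspace is admissible, with each $d\in E$
replaced by its first $n$ components, and its minimizer is $p$.
Its conjugate is $x\mapsto\min_{x'\in\RR^{n'}}G(x,x')$, which is minimized
over $\ZZ^n$ at $\veczero$.
Proposition~\ref{prop:path} thus gives $D(\veczero,p)\leq\rho_n$ for the
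restriction.
For $q,q'$ in the subspace, the full gradient satisfies
\[
 \nabla\Phi(q')-\nabla\Phi(q)=
 \int_0^1\sum_{d\in E}\kappa_d(q+\tau(q'-q))\,\ip{d}{q'-q}\,d\ \dd\tau ,
\]
and this vector has $\ell_\infty$-norm at most $\Delta\,\ell(q,q')$.
Hence $\|y\|_\infty\leq\Delta\,D(\veczero,p)\leq\rho_n\Delta$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $F$ be as in Theorem~\ref{thm:main}, and let
$C=\max\{\|x\|_2\mid x\in\dom F\}$.
For every $\eta>0$ there exists a $\Delta$-regular function $F_\eta$ such
that, for all $x$,
\begin{equation}\label{sandwich}
 \min_{x'}\Bigl\{F(x')+\frac{\|x-x'\|_2^2}{2\eta}\Bigr\}-C\eta
 \leq F_\eta(x)\leq F(x).
\end{equation}
\end{lemma}
\begin{proof}
The conjugate $F^\bullet$ is the maximum of finitely many affine functions.
If two of its regions of linearity have a common facet, then their
gradients $v$ and $v'$ are the endpoints of an edge of $F$, and $v-v'$ is
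normal to the facet.
Hence the distributional Hessian of $F^\bullet$ is
\[
 \sum\frac{(v-v')(v-v')^\top}{\|v-v'\|_2}\,\sigma_{vv'},
\]
where the sum runs over these facets and $\sigma_{vv'}$ is the surface
measure on the facet.
Each term is $dd^\top$ times a nonnegative measure, for an integer vector
$d$ with $\|d\|_\infty\leq\Delta$.

Let $\omega_\eta$ be a smooth symmetric probability density supported in the
Euclidean ball of radius $\eta$, and put
\[
 \Phi_\eta(q)=(F^\bullet*\omega_\eta)(q)+\frac\eta2\|q\|_2^2 .
\]
This function is admissible, with $E$ consisting of the vectors $d$ above
and the unit vectors.
Since $F^\bullet$ is convex and $C$-Lipschitz, we have
\[
 F^\bullet(q)\leq\Phi_\eta(q)\leq F^\bullet(q)+C\eta+\frac\eta2\|q\|_2^2 .
\]
Taking conjugates gives (\ref{sandwich}) for $F_\eta=\Phi_\eta^\bullet$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find one close pair of minimizers.
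Let $y_\eta$ minimize $F_\eta$ over $\RR^{n+n'}$, and let $z_\eta$ minimize
it over $L$.
By Lemma~\ref{lem:smooth}, $\|y_\eta-z_\eta\|_\infty\leq\rho_n\Delta$.
By (\ref{sandwich}), there are points $x_\eta\in\dom F$ with
\[
 F(x_\eta)+\frac{\|z_\eta-x_\eta\|_2^2}{2\eta}\leq\min_LF+C\eta .
\]
The function $F$ is lower semicontinuous and bounded below, and $\dom F$ is
bounded.
Hence, as $\eta\to0$, the points $z_\eta$ stay bounded and each of their
limit points minimizes $F$ over $L$.
In the same way, each limit point of $y_\eta$ minimizes $F$.
So some minimizer over $L$ is within $\rho_n\Delta$ of some point of
$\argmin F$.

The set $Z$ of minimizers over $L$ is a finite union of polytopes.
For any vector $q$ and all sufficiently small $\varepsilon>0$, the
minimizers of $F-\varepsilon q$ are the maximizers of $\ip{q}{\cdot}$ on
$\argmin F$.
Likewise, its minimizers over $L$ are the maximizers of $\ip{q}{\cdot}$ on
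$Z$.
We apply the first paragraph to $F-\varepsilon q$.
If $q$ exposes a vertex $y$ of $\argmin F$, we obtain (2).
If $q$ exposes a vertex $z$ of the convex hull of $Z$, we obtain (1) for
this $z$.
Since the distance to $\argmin F$ is a convex function, (1) holds for all
$z\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Put $r=\rho_n\Delta$, and consider an edge of the convex envelope.
Its endpoints are integer points.
After a translation and the subtraction of a linear function, we may assume
that the edge is $[\veczero,z']$ and is the set of minimizers of the
envelope.
We then replace $F$ by $F-\varepsilon z'$ for a small $\varepsilon>0$.
Now $F(z')<F(\veczero)$, and every integer point $x$ with
$F(x)\leq F(\veczero)$ lies on the edge.

By (\ref{sandwich}), $F_\eta$ converges to $F$ at every point.
For small $\eta$, the function $G=F_\eta-F_\eta(\veczero)$ therefore
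satisfies $G(z')<0$.

\smallskip\noindent\textbf{Claim:}
There exists $x\in\ZZ^n$ with $G(x)<0$ and $\|x\|_\infty\leq3r$.

\smallskip\noindent(Proof)
Let $p=\nabla G(\veczero)$.
The minimizer $y_\lambda=\nabla G^\bullet(\lambda p)$ of $G-\lambda p$ is
continuous in $\lambda$, and $y_1=\veczero$.
If $\|y_0\|_\infty\leq2r$, then by Lemma~\ref{lem:smooth} a minimizer of $G$
over $\ZZ^n$ has the required properties.
Otherwise, choose $\lambda\in(0,1)$ with $\|y_\lambda\|_\infty=2r$, and let
$x$ minimize $G-\lambda p$ over $\ZZ^n$.
Lemma~\ref{lem:smooth} shows that $\|x\|_\infty\leq3r$ and that $\veczero$
is not such a minimizer.
Hence $G(x)<\lambda\ip{p}{x}\leq\lambda G(x)$, which implies $G(x)<0$.
(End of the proof of Claim).

\smallskip
The same point $x\neq\veczero$ occurs along a sequence $\eta\to0$, and it
satisfies $F(x)\leq F(\veczero)$.
So $x$ lies on the edge, and it is a direction of the edge with
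$\|x\|_\infty\leq3r$.
\end{proof}

\section{Integrally convex functions}\label{sec:ic}

We return to the question of Section~\ref{intro}.
Two basic facts are used \cite{FT,DCA}.
First, adding a separable convex function, and in particular restricting to
an integer box, preserves integral convexity.
Second, a point $x\in\dom f$ minimizes an integrally convex function $f$ if
$f(x)\leq f(x+d)$ for all $d\in\{-1,0,+1\}^n$.

\subsection{Proximity}

No boundedness of the effective domain is needed in the next theorem.

\begin{theorem}\label{thm:ic}
Let $f:\ZZ^n\to\RR\cup\{+\infty\}$ be an integrally convex function, let
$\alpha$ be a positive integer, and let $z\in\dom f$.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm (\arabic{enumi})}
\item Suppose that $f(z)\leq f(z+\alpha d)$ for all $d\in\ZZ^n$ with
$\|d\|_\infty\leq\rho_n+1$, as is the case for an $\alpha$-minimizer $z$.
Then there exists $x^*\in\argmin f$ with $\|x^*-z\|_\infty\leq\rho_n\alpha$.
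\item For every $x^*\in\argmin f$, there exists an $\alpha$-minimizer
$z'\in z+\alpha\ZZ^n$ with $\|x^*-z'\|_\infty\leq\rho_n\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $g$ be the restriction of $f$ to the box with center $z$ and
$\ell_\infty$-radius $(\rho_n+1)\alpha$.
By Proposition~\ref{prop:icedge}, the function $F(x)=\tilde g(z+\alpha x)$
has edge size at most $1$.
By assumption, $\veczero$ minimizes $F$ over $\ZZ^n$.
Theorem~\ref{thm:main}~(1) gives a minimizer $y$ of $\tilde g$ with
$\|y-z\|_\infty\leq\rho_n\alpha$.
By Proposition~\ref{prop:icedge} again, $N(y)$ contains a minimizer $x^*$ of
$g$.
Since $\rho_n\alpha$ is an integer, we have
$\|x^*-z\|_\infty\leq\rho_n\alpha$.
The 1-neighborhood of $x^*$ lies in the box, and hence $x^*$ minimizes $f$.

(2) For $\varepsilon>0$, the function
$f_\varepsilon(x)=f(x)+\varepsilon\|x-x^*\|_1$ is integrally convex, has
bounded level sets, and has $x^*$ as its only minimizer.
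Let $z_\varepsilon$ minimize it over $z+\alpha\ZZ^n$.
By (1), $\|x^*-z_\varepsilon\|_\infty\leq\rho_n\alpha$.
Hence one point $z'$ occurs as $z_\varepsilon$ along a sequence
$\varepsilon\to0$, and this point minimizes $f$ over $z+\alpha\ZZ^n$.
\end{proof}

Applying (2) to an indicator function gives a statement about sets.

\begin{corollary}
If a coset of $\alpha\ZZ^n$ meets an integrally convex set $S$, then it
meets $S$ within $\ell_\infty$-distance $\rho_n\alpha$ of every point of $S$.
\end{corollary}

\subsection{Scaling}

An integrally convex scaled function turns local optimality into
(\ref{alphamin}).

\begin{corollary}\label{cor:scaling}
Let $z$ be an $\alpha$-local minimizer of an integrally convex function $f$.
If $x\mapsto f(z+\alpha x)$ is integrally convex, then there exists
$x^*\in\argmin f$ with $\|x^*-z\|_\infty\leq\rho_n\alpha$.
In particular, this proximity bound holds in every class of integrally
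convex functions that is closed under translation and scaling.
\end{corollary}
\begin{proof}
The origin is optimal in its 1-neighborhood for the scaled function, and so
it minimizes that function.
Thus $z$ is an $\alpha$-minimizer, and Theorem~\ref{thm:ic}~(1) applies.
\end{proof}

When the scaled function is not integrally convex, it still has a local
optimality criterion of polynomial radius.

\begin{theorem}\label{thm:criterion}
Let $f:\ZZ^n\to\RR\cup\{+\infty\}$ be integrally convex, and let $\alpha$ be
a positive integer.
A point $z\in\dom f$ is an $\alpha$-minimizer if and only if
$f(z)\leq f(z+\alpha d)$ for all $d\in\ZZ^n$ with $\|d\|_\infty\leq2\rho_n$.
\end{theorem}
\begin{proof}
Only sufficiency needs a proof.
Since $2\rho_n\geq\rho_n+1$, Theorem~\ref{thm:ic}~(1) gives a minimizer
$x^*$ within $\rho_n\alpha$ of $z$.
Theorem~\ref{thm:ic}~(2) gives an $\alpha$-minimizer $z'\in z+\alpha\ZZ^n$
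within $\rho_n\alpha$ of $x^*$.
Then $\|z'-z\|_\infty\leq2\rho_n\alpha$, and so $f(z)\leq f(z')$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:ic}, if $z$ is a $2\alpha$-minimizer of an integrally
convex function, then some $z+\alpha d$ with $\|d\|_\infty\leq3\rho_n$ is an
$\alpha$-minimizer.
Hence each phase of the scaling method can be carried out by enumerating
$n^{O(n)}$ points.
The factorial bound of \cite{MMTT2019} leads to $n^{O(n^2)}$ points.
\finbox
\end{remark}

\subsection{Functions in continuous variables}

Tamura and Tsurumi~\cite[Section 9]{TT} proved the proximity bound $n$ for
continuous convex functions whose restrictions to all the grids
$\frac1\alpha\ZZ^n$ are DDM-convex.
For finite-valued functions, a polynomial bound needs only integral
convexity of these restrictions.

\begin{theorem}
Let $F:\RR^n\to\RR$ be a convex function such that $x\mapsto F(x/\alpha)$ is
integrally convex on $\ZZ^n$ for every positive integer $\alpha$.
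Then every minimizer of $F$ over $\ZZ^n$ is within $\ell_\infty$-distance
$\rho_n$ of a minimizer over $\RR^n$, and conversely.
\end{theorem}
\begin{proof}
Let $z$ minimize $F$ over $\ZZ^n$.
Then $\alpha z$ is an $\alpha$-minimizer of $x\mapsto F(x/\alpha)$.
By Theorem~\ref{thm:ic}~(1), $F$ has a minimizer $y_\alpha$ over
$\frac1\alpha\ZZ^n$ with $\|y_\alpha-z\|_\infty\leq\rho_n$.
For every $x\in\RR^n$ we have
$F(y_\alpha)\leq F(\lfloor\alpha x\rfloor/\alpha)$.
By continuity, any limit point of $y_\alpha$ as $\alpha\to\infty$ minimizes
$F$.

Conversely, let $y\in\argmin F$.
For $\varepsilon>0$, the function $F(x)+\varepsilon\|x-y\|_2^2$ satisfies
the assumption, has bounded level sets, and has $y$ as its only minimizer.
By the first part, its minimizers over $\ZZ^n$ are within $\rho_n$ of $y$.
One of these finitely many points occurs along a sequence
$\varepsilon\to0$, and it minimizes $F$ over $\ZZ^n$.
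\end{proof}

\begin{remark}
The dependence on $n$ is at least linear.
With $x_0=0$, let $f(x)=-x_n$ if $0\leq x_i-x_{i-1}\leq\alpha-1$ for all
$i$, and let $f(x)=+\infty$ otherwise.
For this standard L$^\natural$-convex example, the origin is an
$\alpha$-minimizer and the only minimizer is at distance $n(\alpha-1)$.

For quadratic functions a linear bound does hold; compare \cite{DB}.
Let $G(x)=\frac12(x-y)^\top Q(x-y)$, where $Q$ is positive definite and
$Q^{-1}=\sum_d\kappa_d\,dd^\top$ with $\kappa_d\geq0$, $d\in\ZZ^n$ and
$\|d\|_\infty\leq\Delta$.
If $\veczero$ minimizes $G$ over $\ZZ^n$, then
$|d^\top Qy|\leq\frac12d^\top Qd$ for all $d\in\ZZ^n$.
Since $y=\sum_d\kappa_d(d^\top Qy)\,d$, we obtain
\[
 \|y\|_\infty\leq\frac\Delta2\sum_d\kappa_d\,d^\top Qd=\frac{n\Delta}2 .
\]
We do not know whether $\rho_n$ can be replaced by $O(n)$ in
Theorem~\ref{thm:main} or in Theorem~\ref{thm:ic}.
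\finbox
\end{remark}

\end{document}
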